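# THE SAMPLE SIZE THAT REPLACES LABELS IN A TWO-COMPONENT MIXTURE WITH AN UNKNOWN CONCENTRATION FUNCTION

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** Independent pairs $(t,\xi)$ are observed from a mixture of two unknown components, whose unknown concentration depends on $t$ and has mean $1/2$. The accuracy of a function of $t$ or of $\xi$ is its squared uncentered correlation with the hidden label. Suppose that some method reaches accuracy $q_1$ from $s_1$ labelled values of $t$, and another reaches accuracy $q_2$ from $s_2$ labelled values of $\xi$. We prove that, whatever these methods are, a sample of order $s_1/q_2+s_2/q_1+1/(q_1q_2)$ without labels gives both accuracies up to constant factors. For families of mixtures with common known marginals we prove a converse, in which $O(\ln^2N)$ pairs of methods are allowed for a sample of size $N$. Rates for histogram estimators of a Hölder concentration function follow. The construction is not computationally efficient.

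*2020 Mathematics Subject Classification.* Primary 62G05; Secondary 62G10, 62C20.

*Key words and phrases.* Mixtures with varying concentrations, shape of the concentration function, co-training, sample complexity.

## 1. INTRODUCTION

In a mixture with varying concentrations, the probability that an observation comes from a given component depends on an observed covariate $t$, such as time. For two components the model is

$$\mathsf P\{\xi\in A\mid t\}=w(t)G(A)+(1-w(t))H(A).\tag{1}$$

The label, which tells whether $G$ or $H$ produced $\xi$, is hidden.

If $w$ is known, the components can be estimated by weighted empirical distributions [14]. If the components are known, estimating $w$ is a regression problem. If neither is known, one can recover only the direction of $G-H$ and the shape of $w$, that is, $w$ up to an affine change of its values.

Projection estimators of the shape are constructed by Maiboroda [13] and Pohyl'ko [17]. For fixed components and a Hölder function of order $\beta$, the best choice of parameters in [17] gives the rate $N^{-\beta/(4\beta+2)}$ up to a logarithm. It is also pointed out there that regression of $\xi$ on $t$ can lose all the information about $w$. Likelihood methods are studied in [6]. The question behind this work is how much it costs that both $w$ and the components are unknown. We answer it, up to constants, by comparison with the two problems in which labels are given.

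The form of the answer can be guessed. A function of $\xi$ with accuracy $q_2$ is a noisy substitute for the label, so $s_1/q_2$ unlabelled observations should do the work of $s_1$ labelled values of $t$. In the same way, $s_2/q_1$ observations should replace $s_2$ labelled values of $\xi$. This reasoning is circular, because neither function is available at the start. Theorem 2.1 shows that its conclusion is true nevertheless, for arbitrary methods, arbitrary spaces and arbitrarily small $q_1,q_2$. Theorems 2.2 and 2.3 show that, for families with common known marginals, essentially every successful estimator or test can be accounted for in this way.

Model (1) is also the model of two conditionally independent views in co-training. Blum and Mitchell [2] start from a weakly useful predictor. Balcan and Blum [1] reduce the need for labels to a single example for classes of finite VC dimension that predict the label exactly. Reductions with polynomial loss in a related model are given in [12].

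The closest analogue of our result concerns rank-one matrices in Gaussian noise. There the Bayes risk is asymptotically determined by a fixed point of two linear estimation problems; see Miolane [15] for independent entries, [5] for more general priors, and [9] for detection. The threshold in the bipartite block model is found in [10]. Those results have sharp constants but concern particular asymptotic Bayesian models. Ours lose a constant factor, hold for finite samples and involve no prior. That tests based on a learned function can be minimax is shown for several specific classes in [11].

Several tools below adapt known ideas. Lemma 2.1 is the symmetry argument of [7]. Lemma 2.2 is in the spirit of reverse hypercontractivity [16]. Lemma 2.3 is a variance bound for bagging [3, 19], based on the decomposition in [8]. Lemma 2.4 treats a test as a sequence of bets [18] and averages them as in [4]. Trading labels for unlabelled data is suggested by the interpolation method in [15]. The main new steps are the alternative in Lemma 2.6 and the factorization of a test in the proof of Theorem 2.2.

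## 2. THE PROBLEM AND THE CONSTRUCTION OF THE ESTIMATOR

We observe $N$ independent copies of a pair $(t,\xi)$ that satisfies (1) and takes values in a product $\mathcal T\times\mathcal X$ of measurable spaces. Let $\mu$ be the law of $t$. Assume that $\int w\,d\mu=1/2$; other mean values are treated in Remark 2.1. Put

$$u=2w-1,\qquad \nu=\frac{G+H}2,\qquad v=\frac{d(G-H)}{d(G+H)}.$$

Then $(t,\xi)$ has the law

$$(1+u(t)v(x))\,\mu(dt)\,\nu(dx),\qquad |u|,|v|\le1,\qquad \int u\,d\mu=\int v\,d\nu=0.\tag{2}$$

By a *mixture* we mean a quadruple $(\mu,u,\nu,v)$ as in (2). The label $y=\pm1$ satisfies $\mathsf E[y\mid t]=u(t)$ and $\mathsf E[y\mid\xi]=v(\xi)$.

Norms and scalar products are those of $L_2(\mu)$ or $L_2(\nu)$. The *accuracies* of functions $\varphi$ on $\mathcal T$ and $\psi$ on $\mathcal X$ are

$$Q(\varphi)=\frac{\langle\varphi,u\rangle^2}{\|\varphi\|^2},\qquad Q(\psi)=\frac{\langle\psi,v\rangle^2}{\|\psi\|^2}.$$

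We put $Q=0$ if the norm is zero or infinite. Thus $Q(\varphi)/\|u\|^2$ is the squared cosine of the angle between $\varphi$ and the shape $u/\|u\|$.

All rules below are measurable and may be randomized. A rule is an *$(s,q)$-learner for $u$* if it maps $s$ independent copies of $(t,y)$ to a function $\varphi$ with $\mathsf P\{Q(\varphi)\ge q\}\ge2/3$. Learners for $v$ use copies of $(\xi,y)$.

A *scheme* consists of two rules and numbers $s_1,s_2\in\mathbb N$, $q_1,q_2\in(0,1]$. It *serves* a mixture if the first rule is an $(s_1,q_1)$-learner for $u$ and the second is an $(s_2,q_2)$-learner for $v$. Its *cost* is

$$M=\frac{s_1}{q_2}+\frac{s_2}{q_1}+\frac1{q_1q_2}.$$

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

**Theorem 2.1.** *For every $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ with the following property. Given a scheme of cost $M$ and $N\ge C_\alpha M$, there is an estimator $(\hat\varphi,\hat\psi)$, based on $N$ unlabelled observations, such that*

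$$\mathsf P\{Q(\hat\varphi)\ge c_\alpha q_1,\ Q(\hat\psi)\ge c_\alpha q_2\}\ge1-\alpha$$

*for every mixture that the scheme serves. The estimator depends only on the scheme and on $\alpha$.*

In particular, the estimator does not need to know $\mu$ or $\nu$. For the converse we fix them. The hypothesis of a constant concentration then means that the observations have the law $\mu\times\nu$.

**Theorem 2.2.** *Let $\Theta$ be a family of mixtures with common $\mu$ and $\nu$, and let $\lambda\ge28$. Suppose that a test based on $N$ unlabelled observations has level $e^{-\lambda}$ under $\mu\times\nu$ and power at least $1/2$ on $\Theta$. Then there are at most $C\ln^2(3N)$ schemes, each with*

$$M\le CN,\qquad q_1q_2\ge c\lambda/N,$$

*such that every mixture in $\Theta$ is served by one of them. The schemes may depend on $\mu$ and $\nu$.*

For such a family, define three least sample sizes $N$:

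- $N_{\rm test}(\lambda)$: a test as in Theorem 2.2 exists.
- $N_{\rm est}(\lambda)$: some estimator based on $N$ unlabelled observations has $\mathsf P\{Q(\hat\varphi)Q(\hat\psi)\ge\lambda/N\}\ge2/3$ throughout $\Theta$.
- $N_{\rm lab}(\lambda)$: there are at most $e^\lambda$ schemes, each with $M\le N$ and $q_1q_2\ge\lambda/N$, such that every mixture in $\Theta$ is served by one of them.

**Theorem 2.3.** *Let $\Theta$ be a family of mixtures with common $\mu$ and $\nu$, and let $\lambda\ge28$. Then $N_{\rm test}\le CN_{\rm est}$ and $N_{\rm est}\le CN_{\rm lab}$. If $\lambda\ge C+2\ln\ln(3N_{\rm test})$, then also $N_{\rm lab}\le CN_{\rm test}$, so the three sample sizes agree up to absolute constants.*

*Remark* 2.1. Suppose only that $\bar w=\int w\,d\mu\in[w_0,1-w_0]$ for a known $w_0>0$. Put $\nu=\bar wG+(1-\bar w)H$, $u=w-\bar w$ and $v=w_0\,d(G-H)/d\nu$. With probability $1-w_0$, replace $\xi$ by the second coordinate of another observation. The resulting pair has the law (2), and $u$ has the shape of $w$. So Theorem 2.1 applies, with learners understood for these $u$ and $v$.

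We now prepare the proofs. Lemmas 2.4 and 2.5 are stated for $(\mathcal X,\nu,v)$ and apply equally to $(\mathcal T,\mu,u)$.

**Lemma 2.1.** *Let $\lambda\ge1$, let $Z_1,\dots,Z_n$ be independent, and put*

$$E=\Big\{\Big|\sum Z_j\Big|>\Big(2(\lambda+1)\sum Z_j^2\Big)^{1/2}\Big\}.$$

*If the $Z_j$ are symmetric, then $\mathsf P(E)\le e^{-\lambda}$. If they are identically distributed, $(\mathsf EZ_1)^2\ge q\,\mathsf EZ_1^2$, $0<\mathsf EZ_1^2<\infty$ and $nq\ge130\lambda$, then $\mathsf P(E)\ge3/4$.*

*Proof.* The first claim is Hoeffding's inequality given the $|Z_j|$. For the second, let $\mathsf EZ_1^2=1$. Each of the inequalities $|\sum Z_j|\ge n\sqrt q/2$ and $\sum Z_j^2\le8n$ fails with probability at most $1/8$, and together they imply $E$. ∎

An *$(s,\lambda)$-test* is a function $\Phi:\mathcal X^s\times\{\pm1\}^s\to[0,1]$ such that

$$2^{-s}\sum_y\Phi(x,y)\le e^{-\lambda}\quad\text{for all }x.$$

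It is *powerful* if its mean on a genuine labelled sample is at least $1/2$. Since $\Phi\le2^se^{-\lambda}$, a powerful test with $s\ge3$ has $\lambda\le s$.

If $\lambda\ge\max(1,sq)$, an $(s,q)$-learner gives a powerful $(\lceil132\lambda/q\rceil,\lambda)$-test. Indeed, learn $\psi$ from the first $s$ observations and apply Lemma 2.1 to $y_j\psi(x_j)$ on the others.

**Lemma 2.2.** *Let $a,b$ be vectors in a Euclidean space, and let $\mathsf E\zeta=\bar\zeta$, $\mathsf E\zeta^2\le1$. With the convention $1/0=\infty$,*

$$\mathsf E\,\frac1{\|a+\zeta b\|^2+4(1+\zeta^2)\|b\|^2}\le\frac1{\|a+\bar\zeta b\|^2}.$$

*Proof.* We may assume $\|a+\bar\zeta b\|=1$. Put $\omega=\|b\|^2$ and $\sigma=(\zeta-\bar\zeta)\langle a+\bar\zeta b,b\rangle$. Then $\mathsf E\sigma=0$, $\mathsf E\sigma^2\le\omega$ and $\sigma^2\le2(1+\zeta^2)\omega$. The denominator on the left is at least

$$(1+\sigma)^2+\sigma^2+2\omega\ge(1+2\omega)(1+2\sigma_1+2\sigma_1^2),\qquad\sigma_1=\frac\sigma{1+2\omega}.$$

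Since $(1+2\sigma_1+2\sigma_1^2)(1-2\sigma_1+2\sigma_1^2)=1+4\sigma_1^4\ge1$, the expectation is at most $(1+2\mathsf E\sigma_1^2)/(1+2\omega)\le1$. ∎

Let $\omega=(\omega_1,\dots,\omega_n)$ have independent coordinates, and let $\mathsf E_i$ denote integration over $\omega_i$. Take $k\ge2$ independent copies of $\omega$. There are $k^n$ ways to assemble a vector by choosing each coordinate from one of its copies. Write $\mathcal Bg$ for the average of $g$ over these vectors.

**Lemma 2.3.** *For square integrable $g_1(\omega),\dots,g_n(\omega)$, the variable $\mathcal B\sum_i\mathsf E_ig_i$ has mean $\mathsf E\sum_ig_i$ and variance at most*

$$\frac2k\Big(\operatorname{Var}\sum_ig_i+\sum_i\mathsf Eg_i^2\Big).$$

*Proof.* The mean is clear. Let $g=\sum_Ag_A$ be the Hoeffding decomposition of a function $g$. The variables $\mathcal Bg_A$ are orthogonal, and $\mathsf E(\mathcal Bg_A)^2=k^{-|A|}\mathsf Eg_A^2$. Hence $\operatorname{Var}\mathcal B\sum g_i\le k^{-1}\operatorname{Var}\sum g_i$.

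The $A$-component of $\sum_i(g_i-\mathsf E_ig_i)$ is $\sum_{i\in A}(g_i)_A$, whose second moment is at most $|A|\sum_i\mathsf E(g_i)_A^2$. Since $|A|k^{-|A|}\le1/k$, we get $\operatorname{Var}\mathcal B\sum(g_i-\mathsf E_ig_i)\le k^{-1}\sum\mathsf Eg_i^2$. The two bounds give the result. ∎

Let $x$ have the law $\nu$. A real variable $\zeta$ is a *pseudo-label of strength $\theta$* for $x$ if

$$\mathsf E[\zeta\mid x]=\theta v(x),\qquad\mathsf E[\zeta^2\mid x]\le1.$$

The true label has strength $1$. If $\|\varphi\|\le2$ and $(t,\xi)$, $(t',\xi')$ are independent observations, then

$$\zeta=(\varphi(t)-\varphi(t'))/5\tag{3}$$

is a pseudo-label of strength $\langle\varphi,u\rangle/5$ for $\xi$. This follows from (2), since the conditional density of $t$ with respect to $\mu$ is at most $2$. The same holds with the roles of $t$ and $\xi$ interchanged.

Write $z_S=\prod_{i\in S}z_i$. An *$(n,m,\lambda)$-certificate* is a function

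$$f(x;z)=\sum_{S\subset\{1,\dots,n\}}f_S(x)z_S\quad\text{such that}\quad\sum_Sm^{|S|}f_S(x)^2\le e^{-\lambda}\ \text{ for all }x\in\mathcal X^n.$$

It is *valid* if $f(x;v(x_1),\dots,v(x_n))\ge1/4$ with $\nu^n$-probability at least $1/3$.

**Lemma 2.4.** *Let an $(n,m,\lambda)$-certificate with $\lambda\ge28$ and an integer $k\ge2$ be given. There is a nonrandomized rule that maps $kn$ independent copies of $(x,\zeta)$ to a function $\psi$ with the following property. If $\zeta$ is a pseudo-label of any strength $\theta$, then with probability at least $1-C/k$ we have $\|\psi\|\le1$ and, provided that the certificate is valid and $\theta^2\ge40/m$,*

$$c\sqrt{\lambda/n}\le\theta\langle\psi,v\rangle\le C\sqrt{\lambda/n}.$$

*Proof.* Consider first one sample $(x_i,\zeta_i)_{i\le n}$, and put $\bar\zeta_i=\theta v(x_i)$. For a multi-affine polynomial $F=\sum F_Sz_S$ with vector coefficients, put $\|F\|_*^2=\sum10^{|S|}\|F_S\|^2$.

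Let $F_0$ be the polynomial with coordinates

$$(m/10)^{r/2}\sum_{|S|=r}f_S(x)z_S,\qquad r=0,\dots,n.$$

Then $\|F_0\|_*^2\le e^{-\lambda}$. Define polynomials $F_i$ in $z_{i+1},\dots,z_n$ recursively: write $F_{i-1}=A_i+z_iB_i$ and put

$$F_i=\Big(A_i+\zeta_iB_i,\ 2\sqrt{1+\zeta_i^2}\,B_i\Big).$$

*Step 1: the final vector is not small.* Suppose that the certificate is valid and $\theta^2\ge40/m$. The Cauchy–Schwarz inequality with weights $4^{-r}$ gives

$$\|F_0(\bar\zeta_1,\dots,\bar\zeta_n)\|^2\ge\tfrac34f(x;v(x_1),\dots,v(x_n))^2.$$

By Lemma 2.2, the sequence $\|F_i(\bar\zeta_{i+1},\dots,\bar\zeta_n)\|^{-2}$ is a supermartingale given $x$. So $\mathsf E[\|F_n\|^{-2}\mid x]\le22$ with probability at least $1/3$. By Markov's inequality,

$$\mathsf P\{\|F_n\|^2\ge1/88\}\ge1/4.\tag{4}$$

*Step 2: the increments.* Put

$$P_i=e^{-\lambda}+\|F_i\|_*^2,\qquad a_i=\frac{2\langle A_i,B_i\rangle_*}{P_{i-1}},\qquad b_i=\frac{\|B_i\|_*^2}{P_{i-1}}.$$

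The variables $a_i,b_i$ depend only on $x$ and $\zeta_1,\dots,\zeta_{i-1}$. Since $\|F_{i-1}\|_*^2=\|A_i\|_*^2+10\|B_i\|_*^2$, we have $b_i\le1/10$, $a_i^2\le4b_i$ and

$$P_i/P_{i-1}=1+a_i\zeta_i+(5\zeta_i^2-6)b_i.$$

This ratio is at least $2/5$, because $\|F_i\|_*^2\ge\frac45\|A_i\|_*^2+4\|B_i\|_*^2$.

Let $\Delta_i=\ln(P_i/P_{i-1})$ and $e_i=(1+\zeta_i^2)b_i$. Considering $e_i\le1$ and $e_i>1$ separately gives $\Delta_i^2\le Ce_i$ and $|\Delta_i-a_i\zeta_i|\le Ce_i$. Write $\mathsf E'$ for expectation given $x,\zeta_1,\dots,\zeta_{i-1}$. Using also $\ln(1+h)\le h$, we obtain

$$\mathsf E'\Delta_i\le a_i\bar\zeta_i-b_i,\qquad|\mathsf E'\Delta_i-a_i\bar\zeta_i|\le Cb_i,\qquad\mathsf E'\Delta_i^2\le Cb_i.\tag{5}$$

*Step 3: stopping.* Let $T$ be the first $i$ such that $P_i\ge e^{-\lambda/2}$ or $b_1+\dots+b_i\ge\lambda$, and let $T=n$ if there is none. Redefine $a_i,b_i,\Delta_i$ to be zero for $i>T$; this preserves (5). Put

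$$V=\sum b_i,\qquad W=\sum\Delta_i,\qquad X=\sum a_i\bar\zeta_i.$$

Then $V\le\lambda+1$ and $-\ln2\le W\le\lambda/2+\max|\Delta_i|$. In the identity

$$X=W-\sum(\Delta_i-\mathsf E'\Delta_i)+\sum(a_i\bar\zeta_i-\mathsf E'\Delta_i),$$

the middle term is a martingale. Hence (5) gives $\mathsf EX^2\le C\lambda^2$.

On the event in (4), one of the two stopping conditions is met, so $W+V\ge\lambda/2-\ln2$. Under the assumptions of Step 1, therefore,

$$\mathsf EX\ge\mathsf E(W+V)\ge\lambda/8-\ln2\ge\lambda/10.$$

*Step 4: averaging.* Let $a_i[x']$ denote $a_i$ with $x_i$ replaced by $x'$. Use $k$ copies of the sample, with $\omega_i=(x_i,\zeta_i)$, to define

$$\psi_0(x')=\frac1n\,\mathcal B\sum_ia_i[x'].$$

Since $a_i$ does not depend on $\zeta_i$,

$$n\theta\langle\psi_0,v\rangle=\mathcal B\sum_i\mathsf E_i(a_i\bar\zeta_i),\qquad n\|\psi_0\|^2\le\mathcal B\sum_i\mathsf E_ia_i^2.$$

We have $|a_i|,|\bar\zeta_i|\le1$ and $\sum a_i^2\le4V\le5\lambda$. By Lemma 2.3, both right-hand sides have variance at most $C\lambda^2/k$. So with probability at least $1-C/k$ the second is at most $6\lambda$ and, under the assumptions of Step 1, the first lies in $[\lambda/20,C\lambda]$. Take $\psi=\psi_0\sqrt{n/(6\lambda)}$. ∎

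**Lemma 2.5.** *There are absolute constants $0<c_0\le1\le C_0$ with the following property. Let an $(s,\lambda)$-test with $\lambda\ge28$, a number $\theta_0\in(0,1]$ and an integer $K\ge2$ be given. A nonrandomized rule maps $Ks\lceil40/\theta_0^2\rceil$ pseudo-labelled observations to a function $\psi$ such that, with probability at least $1-C/K$, we have $\|\psi\|\le1$ and, provided that the test is powerful and $|\theta|\ge\theta_0$,*

$$c_0\sqrt{\lambda/s}\le\frac\theta{\theta_0}\langle\psi,v\rangle\le C_0\sqrt{\lambda/s}.$$

*Proof.* Write $\Phi(x,y)=\sum_R\Phi_R(x)y_R$, where $R\subset\{1,\dots,s\}$. Since $\Phi^2\le\Phi$, Parseval's identity gives $\sum_R\Phi_R^2\le e^{-\lambda}$.

Let $m=\lceil40/\theta_0^2\rceil$, and split $n=sm$ indices into $s$ groups of size $m$. Choose $I_j$ uniformly from group $j$, independently for different $j$, and put

$$f(x;z)=\mathsf E_I\sum_R\Phi_R(x_I)\prod_{j\in R}z_{I_j}.$$

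If $S$ consists of one index from each group in $R$, then $f_S=m^{-|R|}\mathsf E_I[\Phi_R(x_I)\mid S\subset I]$. All other coefficients vanish. By Jensen's inequality,

$$\sum_Sm^{|S|}f_S^2\le\mathsf E_I\sum_R\Phi_R(x_I)^2\le e^{-\lambda}.$$

The variable $f(x;v(x_1),\dots,v(x_n))$ lies in $[0,1]$, and its mean is the power of the test. So the certificate is valid if the test is powerful. Apply Lemma 2.4 with $k=K$. ∎

The next lemma breaks the circle described in the Introduction. We run the two stages of learning on invented labels and check the result on unlabelled data. If invented labels pass the check often enough, a search finds a good pair of functions. If they do not, passing the check is itself a much stronger test than the one we started with.

**Lemma 2.6.** *Let an $(s_1,\lambda)$-test on $\mathcal T$ and an $(s_2,\lambda)$-test on $\mathcal X$ be given, with $28\le\lambda\le\min(s_1,s_2)$. Let $K\ge2$ be an integer, and put $p_i=\lambda/s_i$ and $J=s_1s_2/\lambda$. There is a procedure that uses at most $CK^3J$ unlabelled observations and either stops with a pair $(\varphi,\psi)$, or continues with a $(40Ks_1,K^3\lambda)$-test on $\mathcal T$ and a $(40Ks_2,K^3\lambda)$-test on $\mathcal X$. It has the following properties.*

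(a) *For every mixture, the probability that it stops with a pair violating*

$$\|\varphi\|\le2,\qquad\|\psi\|\le2,\qquad\langle\varphi,u\rangle\langle\psi,v\rangle\ge c_1\sqrt{p_1p_2}\tag{6}$$

*is at most $e^{-K\lambda}$. Here $c_1>0$ is an absolute constant.*

(b) *If both given tests are powerful, the probability that it continues with a test that is not powerful is at most $C/K$.*

*Proof.* Put $s'=40Ks_1$, $\lambda'=K^3\lambda$ and $\delta=c_0^2/(2C_0)$. Set aside two independent parts $D_1,D_2$ of the sample. Call any point $(\mathbf t,\mathbf y)\in\mathcal T^{s'}\times\{\pm1\}^{s'}$ a *seed*. To each seed we attach a pair of functions as follows.

1. Apply the rule of Lemma 2.5 to the seed, with the first test and $\theta_0=1$. Call the result $\varphi_0$.
2. Form the variables (3) from $\varphi_0$ on $D_1$. Apply the rule of Lemma 2.5 to them, with the second test and $\theta_0=c_0\sqrt{p_1}/5$. Call the result $\psi_0$. This needs $|D_1|\le CKs_2/p_1=CKJ$.
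3. Put $\varphi=\varphi_0\mathbb 1\{|\varphi_0|\le1/(\delta\sqrt{p_1})\}$ and $\psi=\psi_0\mathbb 1\{|\psi_0|\le1/(\delta\sqrt{p_2})\}$.

Suppose that both tests are powerful and the seed is a genuine labelled sample, independent of $D_1,D_2$. With probability at least $1-C/K$, the first step gives $\|\varphi_0\|\le1$ and $c_0\sqrt{p_1}\le\langle\varphi_0,u\rangle\le C_0\sqrt{p_1}$. Then $1\le\theta/\theta_0\le C_0/c_0$ in the second step. With conditional probability at least $1-C/K$, that step gives $\|\psi_0\|\le1$ and $\langle\psi_0,v\rangle\ge2\delta\sqrt{p_2}$. The truncations change the two scalar products by at most $\delta\sqrt{p_1}$ and $\delta\sqrt{p_2}$. So, with probability at least $1-C/K$,

$$\|\varphi\|\le1,\qquad\|\psi\|\le1,\qquad\langle\varphi,u\rangle\langle\psi,v\rangle\ge\delta^2\sqrt{p_1p_2}.\tag{7}$$

Let $D_2$ consist of $n$ couples of observations $(t,\xi)$, $(t',\xi')$, and put $Z=\varphi(t)(\psi(\xi)-\psi(\xi'))$. By (2),

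$$\mathsf EZ=\langle\varphi,u\rangle\langle\psi,v\rangle,\qquad\mathsf EZ^2\le6\|\varphi\|^2\|\psi\|^2.\tag{8}$$

*Accept* the seed if, on $D_2$, the averages of $\varphi(t)^2$ and $\psi(\xi)^2$ are at most $2$ and the average of $Z$ is at least $\delta^2\sqrt{p_1p_2}/2$.

Take $c_1=\delta^2/4$. We have $\varphi^2\le C/p_1$, $\psi^2\le C/p_2$ and $|Z|\le C/\sqrt{p_1p_2}$. Fix the seed and $D_1$. Bernstein's inequality then bounds each of the following by $3e^{-cnp_1p_2}$:

- the probability of accepting, if the pair violates (6);
- the probability of rejecting, if the pair satisfies (7).

(If a norm exceeds $2$, use the check on that norm. Otherwise use (8).) Choose $n\le C\lambda'/(p_1p_2)=CK^3J$ so that this bound is at most $e^{-2\lambda'}$.

Let $A(\mathbf t,\mathbf y)$ be the indicator of acceptance, and put

$$\bar A(\mathbf t)=2^{-s'}\sum_{\mathbf y}A(\mathbf t,\mathbf y),\qquad\Phi'(\mathbf t,\mathbf y)=A(\mathbf t,\mathbf y)\,\mathbb 1\{\bar A(\mathbf t)\le e^{-\lambda'}\}.$$

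For every value of $D=(D_1,D_2)$, the function $\Phi'$ is an $(s',\lambda')$-test.

Take $K$ new vectors $\mathbf t$ with the law $\mu^{s'}$. This needs $40K^2s_1\le40K^2J$ observations. If one of them has $\bar A(\mathbf t)>e^{-\lambda'}$, take the first such vector, choose $\mathbf y$ uniformly among the accepted ones, and stop with the attached pair. Otherwise repeat the whole construction on new data, with the roles of $t$ and $\xi$ interchanged. If that does not stop either, continue with the two tests $\Phi'$.

(a) For each of the $2K$ vectors, the probability of stopping at it with a pair violating (6) is at most

$$e^{\lambda'}\,\mathsf E\,2^{-s'}\sum_{\mathbf y}A(\mathbf t,\mathbf y)\,\mathbb 1\{\text{the attached pair violates (6)}\}\le e^{-\lambda'}.$$

It remains to note that $2Ke^{-\lambda'}\le e^{-K\lambda}$.

(b) A genuine seed is accepted with probability at least $1-C/K$. Hence $\mathsf E[A\mid D]\ge3/4$, except on an event of probability at most $C/K$. If this inequality holds and $\Phi'$ is not powerful, then $\mathsf P\{\bar A(\mathbf t)>e^{-\lambda'}\mid D\}\ge1/4$. In that case the procedure fails to stop with probability at most $(3/4)^K$. The same argument applies to the second test. ∎

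**Lemma 2.7.** *Let a scheme, a number $\lambda\ge\max(28,s_1q_1,s_2q_2)$ and an integer $K\ge25600$ be given. There is a procedure that uses at most $CK^3\lambda/(q_1q_2)$ unlabelled observations and either outputs a pair or gives up. For every mixture, the probability that it outputs a pair violating*

$$\|\varphi\|\le2,\qquad\|\psi\|\le2,\qquad\langle\varphi,u\rangle\langle\psi,v\rangle\ge c_2\sqrt{q_1q_2},\qquad c_2=c_1/133,\tag{9}$$

*is at most $2e^{-K\lambda}$. If the scheme serves the mixture, it gives up with probability at most $C/K$.*

*Proof.* Start with the $(\lceil132\lambda/q_i\rceil,\lambda)$-tests obtained from the two rules. For them $p_i\ge q_i/133$ and $J\le C\lambda/(q_1q_2)$. Apply Lemma 2.6 repeatedly, on new data, with $K_j=2^jK$ at step $j=0,1,\dots$, until it stops. Give up if some $p_i$ exceeds $1$.

Step $j$ multiplies each $p_i$ by $K_j^2/40$, so the process ends, and (6) at any step implies (9). The same step multiplies $J$ by $1600/K_j$. Hence the sample bound $CK_j^3J$ is multiplied by $12800/K_j\le1/2$ from one step to the next. The total sample size is at most twice the bound for the first step.

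The first probability bound follows by summing (a) over the steps. Powerful tests have $p_i\le1$, so the second follows by summing (b). ∎

*Proof of Theorem* 2.1. Take $\lambda=\max(28,s_1q_1,s_2q_2)$, so that $\lambda/(q_1q_2)\le28M$. With probability at least $1-C/K$, Lemma 2.7 gives a pair $(\varphi^*,\psi^*)$ satisfying (9). Condition on such a pair. With $\varepsilon=\sqrt{c_2}$,

$$|\langle\varphi^*,u\rangle|\ge\varepsilon\sqrt{q_1}\quad\text{or}\quad|\langle\psi^*,v\rangle|\ge\varepsilon\sqrt{q_2}.\tag{10}$$

We do not know which inequality holds, so we use each function to learn the other once more.

Use $\psi^*$ as in (3) to form pseudo-labels $\zeta$ for $t$. Their strength $\theta=\langle\psi^*,v\rangle/5$ is unknown. Put $\theta_j=2^j\varepsilon\sqrt{q_2}/5$ for those $j\ge0$ with $\theta_j\le1$. For each such $j$, apply Lemma 2.5 with the initial test on $\mathcal T$, the lower bound $\theta_j$ and the integer $2^jK$. Call the result $\varphi_j$. The sample sizes decrease geometrically, and their sum is at most $CKM$.

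With probability at least $1-C/K$, all $\|\varphi_j\|\le1$ and the following holds for an absolute $\eta>0$. If the second inequality in (10) is true, and $j^*$ is defined by $\theta_{j^*}\le|\theta|<2\theta_{j^*}$, then

$$|\langle\varphi_{j^*},u\rangle|\ge3\eta\sqrt{q_1}.$$

Let $\gamma_j$ be the average of $\varphi_j(t)\zeta$ over $\lceil K/(\eta^2\theta_0^2q_1)\rceil\le CKM$ new pseudo-labelled observations. By Chebyshev's inequality, with probability at least $1-2/K$,

$$|\gamma_j-\theta\langle\varphi_j,u\rangle|\le\eta\theta_j\sqrt{q_1}\quad\text{for all }j.$$

Let $\tilde\varphi$ be the function $\varphi_j$ that maximizes $|\gamma_j|-\eta\theta_j\sqrt{q_1}$. If the second inequality in (10) is true, then

$$|\theta\langle\tilde\varphi,u\rangle|\ge|\theta\langle\varphi_{j^*},u\rangle|-2\eta\theta_{j^*}\sqrt{q_1}\ge|\theta|\,\eta\sqrt{q_1}.$$

So in both cases of (10), one of $|\langle\varphi^*,u\rangle|$ and $|\langle\tilde\varphi,u\rangle|$ is at least $c\sqrt{q_1}$.

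Put $\hat\varphi=\varphi^*+U\tilde\varphi$, where $U$ is independent and uniform on $[-1,1]$. For real $a,b$ not both zero,

$$\mathsf P\{|a+Ub|\le\max(|a|,|b|)/K\}\le2/K.$$

Since $\|\hat\varphi\|\le3$, we get $Q(\hat\varphi)\ge cq_1/K^2$ with overall probability at least $1-C/K$.

Construct $\hat\psi$ symmetrically, and take $K$ to be a large multiple of $\lceil1/\alpha\rceil$. At most $CK^3M$ observations have been used. ∎

*Proof of Theorem* 2.2. We first extract from the test polynomials that depend on $u$ alone or on $v$ alone. Then we turn them into learners.

*Step 1: factorization.* We may assume that the test $\Psi$ is a symmetric function with values in $[0,1]$. Let $h_0,\dots,h_N$ be its Hoeffding kernels under $(\mu\times\nu)^N$. Then

$$\sum_r\binom Nr\|h_r\|^2\le e^{-\lambda},\qquad\mathsf E\Psi=\sum_r\binom Nr\langle h_r,u^{\otimes r}\otimes v^{\otimes r}\rangle,$$

where the expectation is taken under (2). Since $h_0\le1/4$, for each mixture in $\Theta$ there is an $r\ge1$ for which the $r$th term of the second sum is at least $2^{-r-2}$.

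For $h_r\ne0$, take the singular value decomposition in $L_2(\mu^r)\otimes L_2(\nu^r)$:

$$h_r/\|h_r\|=\sum_i\sigma_i\,e_i\otimes e_i',\qquad\sigma_i\ge0,\qquad\sum_i\sigma_i^2=1.$$

Put $g_r=\sum\sigma_ie_i\otimes e_i$ and $g_r'=\sum\sigma_ie_i'\otimes e_i'$. For all other $r$ put $g_r=g_r'=0$. These kernels have norm at most $1$. Define $a_r(u),b_r(v)\in[0,1]$ by

$$a_r(u)^r=\langle g_r,u^{\otimes2r}\rangle=\sum_i\sigma_i\langle e_i,u^{\otimes r}\rangle^2,\qquad b_r(v)^r=\langle g_r',v^{\otimes2r}\rangle.$$

For the index $r$ found above, the Cauchy–Schwarz inequality gives

$$(a_r(u)b_r(v))^r\ge\frac{\langle h_r,u^{\otimes r}\otimes v^{\otimes r}\rangle^2}{\|h_r\|^2}\ge4^{-r-2}e^\lambda\binom Nr^{-1}\ge e^{\lambda-3}\Big(\frac r{4eN}\Big)^r.$$

Hence

$$a_r(u)b_r(v)\ge\frac{r+\lambda-3}{4eN}\ge\frac{r+\lambda}{22N}.$$

Round $a_r(u)$ and $b_r(v)$ down to integer powers $\rho_1$ and $\rho_2$ of $2$. Then

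$$\Lambda:=88N\rho_1\rho_2\ge r+\lambda.$$

In particular $\rho_i\ge1/(88N)$, so at most $C\ln^2(3N)$ pairs $(\rho_1,\rho_2)$ occur.

Fix one such pair. We shall construct a single rule that is a $(\lceil C\Lambda/\rho_1\rceil,c\rho_1)$-learner for every $u$ such that $a_r(u)\ge\rho_1$ for some $r\le\Lambda$. The same construction applies to $v$. The resulting scheme has $M\le C\Lambda/(\rho_1\rho_2)\le CN$ and $q_1q_2\ge c\lambda/N$, as required.

*Step 2: a certificate.* For $1\le r\le\Lambda$, put $k_r=\lceil\Lambda/r\rceil$ and $d_r=2rk_r\in[2\Lambda,4\Lambda]$. Let $\tilde g_r$ be the symmetrization of $\rho_1^{-d_r/2}g_r^{\otimes k_r}$. Then

$$\|\tilde g_r\|^2\le\rho_1^{-d_r},\qquad\langle\tilde g_r,u^{\otimes d_r}\rangle=(a_r(u)/\rho_1)^{d_r/2}\ge0.$$

Let $s=\lceil30\Lambda/\rho_1\rceil$ and $n=sm$, where $m\ge40$ is a large integer. Define

$$f(t;z)=\sum_{r\le\Lambda}\binom n{d_r}^{-1}\sum_{|S|=d_r}\tilde g_r\big((t_i)_{i\in S}\big)z_S.$$

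For the $r$th summand alone, the $\mu^n$-mean of $\sum_Sm^{|S|}f_S^2$ is

$$m^{d_r}\binom n{d_r}^{-1}\|\tilde g_r\|^2\le\Big(\frac{d_r}{s\rho_1}\Big)^{d_r}\le e^{-4\Lambda}.$$

By Minkowski's inequality, the mean for the whole sum is at most $\Lambda^2e^{-4\Lambda}\le e^{-2\Lambda}$. Replace $f$ by zero at those $t$ where $\sum_Sm^{|S|}f_S^2>e^{-\Lambda}$. They have probability at most $e^{-\Lambda}$, and the result is an $(n,m,\Lambda)$-certificate.

Before this replacement, $f(t;u(t_1),\dots,u(t_n))$ is a sum of $U$-statistics. Its mean is at least $1$ for the functions $u$ under consideration, and the $r$th summand has variance at most $(d_r/n)\rho_1^{-d_r}$. So, for a large $m$ that does not depend on $u$, the certificate is valid.

*Step 3: a learner.* Let $\theta=\sqrt{40/m}$ and $\zeta=\chi y/\theta$, where $\chi$ is an independent Bernoulli variable with mean $\theta^2$. This is a pseudo-label of strength $\theta$. Apply Lemma 2.4 with a large absolute $k$. With probability at least $5/6$ it gives a function $\varphi$ with

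$$Q(\varphi)\ge\frac{c\Lambda}{n\theta^2}\ge c\rho_1.$$

The points with $\chi=0$ need no label, and the rule can draw them from $\mu$ itself. The number of the other points has mean $40ks$, so it is at most $240ks$ with probability at least $5/6$. We have obtained a $(240ks,c\rho_1)$-learner. ∎

*Proof of Theorem* 2.3. Let $N=N_{\rm est}$, and compute $(\hat\varphi,\hat\psi)$ from $N$ observations. On $780N$ further couples of observations, apply Lemma 2.1 to the variables $Z$ of (8). Under $\mu\times\nu$ they are symmetric given the first part of the sample, so the level is $e^{-\lambda}$. On $\Theta$, with probability at least $2/3$, the lemma applies with $q=\lambda/(6N)$. The power is at least $1/2$, and so $N_{\rm test}\le CN_{\rm est}$.

Now let $N=N_{\rm lab}$. Run the procedure of Lemma 2.7 for every scheme in the list, on the same sample, with a large absolute $K$ and the exponent $\max(\lambda,s_1q_1,s_2q_2)$. Each run needs at most $CN$ observations. Output the first pair produced by any run.

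The probability that some run produces a pair violating its inequality (9) is at most $2e^{\lambda-K\lambda}$. The run of a scheme that serves the mixture gives up with probability at most $C/K$. Thus $Q(\hat\varphi)Q(\hat\psi)\ge c\lambda/N$ with probability at least $2/3$, and so $N_{\rm est}\le CN_{\rm lab}$.

The last inequality follows from Theorem 2.2, since the condition on $\lambda$ makes the number of schemes at most $e^\lambda$. ∎

## 3. THE BEHAVIOR OF THE ESTIMATOR IN EXAMPLES

We first return to the histogram estimators of [17]. The regression is now applied to $\hat\psi(\xi)$ rather than to $\xi$.

**Corollary 3.1.** *Let (2) hold with $\mu$ uniform on $[0,1]$ and $\|u\|\ge\tau>0$. Suppose that the shape $u_0=u/\|u\|$ satisfies $|u_0(t)-u_0(t')|\le L|t-t'|^\beta$, where $0<\beta\le1$ and $L\ge1$. Let $\tau,\beta,L$ be known, let an $(s,q)$-learner for $v$ be given, and let $N\ge Cs/\tau^2$. Then there is a histogram estimator $u_N^*$, based on $N$ unlabelled observations, such that with probability at least $1-\alpha$,*

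$$\min_{\sigma=\pm1}\|u_0-\sigma u_N^*\|\le CL^{1/(2\beta+1)}(N\tau^2q)^{-\beta/(2\beta+1)}.$$

*Here $C$ depends only on $\alpha$ and $\beta$.*

*Proof.* The constants in this proof may depend on $\alpha$ and $\beta$. Take $n$ observations $(t_j,\zeta_j)$ with pseudo-labels of strength $\theta$, and $l$ equal bins. Put

$$\tilde u(t)=\frac ln\sum_j\zeta_j\,\mathbb 1\{t_j\text{ and }t\text{ are in the same bin}\}.$$

Splitting the error into bias and variance gives

$$\mathsf E\Big\|\frac{\tilde u}{\theta\|u\|}-u_0\Big\|^2\le L^2l^{-2\beta}+\frac l{n\theta^2\tau^2}.\tag{11}$$

With true labels and $l$ a large multiple of $L^{1/\beta}$, this yields a $(\lceil CL^{1/\beta}/\tau^2\rceil,\tau^2/2)$-learner for $u$. Together with the given learner it forms a scheme of cost at most $C(L^{1/\beta}/(\tau^2q)+s/\tau^2)$.

We may assume that $N\tau^2q\ge CL^{1/\beta}$, since otherwise the claim is trivial. Then Theorem 2.1, applied to half of the sample, gives $\hat\psi$ with $Q(\hat\psi)\ge cq$ with probability at least $1-\alpha/2$.

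On the other half, form pseudo-labels for $t$ from $\hat\psi$ as in (3). Take $l=\lceil(L^2N\tau^2q)^{1/(2\beta+1)}\rceil$ and $u_N^*=\tilde u/\|\tilde u\|$. This estimator does not depend on the scale of $\hat\psi$, so in the analysis we may take $\|\hat\psi\|=1$ and $\theta^2\ge cq$. The result follows from (11), Markov's inequality and the bound $\big\|a/\|a\|-u_0\big\|\le2\|a-u_0\|$. ∎

The examples use the following learner. Let $\kappa$ be a bounded nonnegative definite kernel on $\mathcal X$, and let $\mathcal K$ be its integral operator in $L_2(\nu)$. Put

$$\psi=\frac1s\sum_{j=1}^sy_j\kappa(\xi_j,\cdot),\qquad a=\langle\mathcal Kv,v\rangle.$$

Then $\langle\psi,v\rangle$ has mean $a$ and variance at most $\|\mathcal K\|a/s$. Also $\mathsf E\|\psi\|^2\le\|\mathcal K\|a+\|\mathcal K\|_{HS}^2/s$, where $HS$ denotes the Hilbert–Schmidt norm. By the Chebyshev and Markov inequalities, for $s\ge24\|\mathcal K\|/a$ this is an $(s,q)$-learner with

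$$q=\frac1{48}\min\Big(\frac a{\|\mathcal K\|},\ \frac{sa^2}{\|\mathcal K\|_{HS}^2}\Big).\tag{12}$$

In Examples A and B, the function $u$ is as in Corollary 3.1, and the separation bound $\rho\in(0,1]$ is known.

**Example A.** As in [17], let $G$ and $H$ be distribution functions on $\mathbb R^d$, and suppose that $\int(G-H)^2d\pi\ge\rho^2$ for a given probability measure $\pi$. Take $\kappa(x,x')=\pi\{z:x<z,\ x'<z\}$. Both operator norms are at most $1$, and $a\ge\rho^2/4$. Corollary 3.1 gives an error of order at most

$$(N\tau^2\rho^2)^{-\beta/(2\beta+1)}.$$

The exponent is twice that of [17], and it is the usual exponent of nonparametric regression. Our bound holds in probability for a random design, whereas that of [17] holds almost surely for a regular design.

**Example B.** Let the components have densities $g,h\le A$ on $[0,1]^d$. Suppose that $g-h$ is Hölder of order $\gamma\le1$ with constant $A$, and that its Lebesgue $L_2$-norm is at least $\rho$. Split the cube into $k\le C\rho^{-d/\gamma}$ equal cells, so that averaging over cells keeps half of this norm. Let $\kappa=k$ within a cell and $\kappa=0$ otherwise.

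Then $\|\mathcal K\|\le A$, $\|\mathcal K\|_{HS}^2\le A^2k$ and $a\ge\rho^2/16$. Taking $s$ of order $N\tau^2$, we obtain an error of order at most

$$\min\big(N\tau^2\rho^2,\ N^2\tau^4\rho^{4+d/\gamma}\big)^{-\beta/(2\beta+1)},$$

with constants that depend also on $A,d,\gamma$. So the shape is estimated consistently once $N\tau^2\rho^{2+d/(2\gamma)}\to\infty$. For comparison, the usual rate of density estimation requires a sample of order $\rho^{-2-d/\gamma}$ to estimate $g-h$ within $\rho$.

**Example C.** No smoothness is assumed here. Let $\mu$ and $\nu$ be uniform on $l$ and $k\ge l$ points, and let $\|u\|\ge\tau$, $\|v\|\ge\rho$ for known $\tau,\rho>0$. Formula (12), with identity operators, gives a scheme with

$$s_1\asymp l/\tau^2,\qquad q_1\asymp\tau^2,\qquad s_2\asymp\sqrt{kl}/\rho^2,\qquad q_2\asymp\rho^2\sqrt{l/k}.$$

By Theorem 2.1, a sample of order $\sqrt{kl}/(\tau^2\rho^2)$ gives $Q(\hat\varphi)\ge c_\alpha\tau^2$. This recovers, for arbitrary $u$ and $v$, the order of the threshold in the bipartite block model [10].

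## 4. CONCLUDING REMARKS

In the model (2), any two methods that use labels can be matched, up to constants, by an unlabelled sample of order $s_1/q_2+s_2/q_1+1/(q_1q_2)$. No initial predictor, smoothness or entropy condition is needed. For families with common known marginals, and for $\lambda$ at least of order $\ln\ln N$, the same quantity determines the sample sizes for testing and for reaching a given product of accuracies, once a list of schemes is allowed.

The results have limits. The constants are large, and the estimator sums over exponentially many labellings. We have not proved the converse for families with varying marginals, although it applies to each subfamily on which they are fixed. Mixtures of three or more components remain open; there a pseudo-label is no longer described by a single unknown strength.
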